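# Testing Normality with Three, Four or Five Observations per Cell

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies tests of normality for regression errors when the data fall into $K$ cells of $m$ i.i.d. responses, with $m$ fixed and the cell means and variances unrestricted. We prove, without regularity conditions, that the studentized residuals of three i.i.d. observations are uniform on their circle only for the normal law. The classical answer to this question of Kolmogorov requires six observations. Hence $m=3$ allows an exact test that is consistent against every fixed alternative. Location-scale invariant tests can have power at rate $K^{-1/2}$ in every direction if and only if $m\ge5$. Infinitely many directions of departure of the error law are lost when $m=3$, and exactly one when $m=4$. For a common error law in a Hermite sieve of fixed degree at least 15, the minimax separation rate is $K^{-1/2}$ when $m\ge5$ and $K^{-1/8}$ when $m=4$.

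## 1. Introduction

Any check of a regression model must first dispose of the functions that the model leaves unspecified. The simplest device is to group the data into cells and to treat these functions as constant in each cell. Part of every cell is then spent on nuisance parameters. If the cells are small, one should ask which departures from the model can be seen in what remains.

Bickel, Ritov and Stoker (1998) build score tests from such a partition and compare them by the directions in which they have power. Their theory concerns omitted regressors and lets the cell counts tend to infinity, although they observe that in practice the counts may be small. They also list, without analyzing it, the hypothesis of normal errors with arbitrary mean and variance functions (their Example 2.5). We ask how many observations a cell must hold for that hypothesis.

Two observations are used up by the mean and the variance, so three is the least conceivable number. The answer depends on what is required of the test.

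| Cell size | Fixed alternatives missed | Directions lost at rate $K^{-1/2}$ | Separation rate in a Hermite sieve of degree $N\ge15$ |
|---|---|---|---|
| $m=3$ | none | infinitely many | no faster than $K^{-2/N}$ |
| $m=4$ | none | one | $K^{-1/8}$ |
| $m\ge5$ | none | none | $K^{-1/2}$ |

Testing a distributional type from many small samples is an old idea; see Petrov (1956) and Wilk and Shapiro (1968). Kolmogorov asked whether uniformity of the studentized residuals forces normality. Zinger (1956) proved that it does for $m\ge6$. See also Zinger and Linnik (1964), Prokhorov (1965) for other types, and Kagan, Linnik and Rao (1973, Chapter 13).

The number six has a simple explanation. If the center is known, three symmetric observations suffice (Kotlarski, 1966) and two do not (Laha, 1958), and six observations supply three independent symmetric differences. We know of no earlier proof for $m<6$. Theorem 4.1 settles all the remaining cases.

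For the distribution of power among directions, see Janssen (2000) and Bickel, Ritov and Stoker (2006). Recent higher-order corrections for incidental parameters, such as Bonhomme, Jochmans and Weidner (2024), rest on consistent estimates of the nuisance parameters, which are unavailable here. Slow rates caused by singular information are studied in parametric models by Rotnitzky, Cox, Bottai and Robins (2000).

Section 2 sets out the model, and Section 3 explains why three observations appear to be too few. Section 4 shows that they suffice for consistency. Section 5 finds the lost directions, and Section 6 measures their cost within a sieve. Section 7 concludes. The longer arguments are in the Appendix.

## 2. The Framework

Cell $k$ consists of a covariate $W_k\in\mathbf R^d$ and responses $Y_{k1},\dots,Y_{km}$, where $m\ge3$ is fixed and $1\le k\le K$. In Sections 4 and 5 we assume

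**[A1]** The cells are i.i.d., and given $W_k=w$ the responses are i.i.d. with law $F_w$.

The hypothesis is

$$H:\ F_w=\mathcal N(\nu(w),\sigma^2(w))\ \text{ with }\sigma(w)>0,\ \text{ for almost every }w.$$

No smoothness of $\nu$ or $\sigma$ is assumed.

The *configuration* of $y\in\mathbf R^m$ is

$$\Omega(y)=\frac{y-\bar y\mathbf 1}{|y-\bar y\mathbf 1|}\in S_m=\Big\{\omega:\sum\omega_j=0,\ \sum\omega_j^2=1\Big\},$$

with $\Omega(y)=0$ if all coordinates agree. It is a maximal invariant under changes of location and scale. We call a test *invariant* if it depends on the responses only through the configurations $\Omega_k$ of the cells.

A standard normal sample can be written as $M\mathbf 1+R\Omega$. Here $M\sim\mathcal N(0,1/m)$, $R\sim\chi_{m-1}$, $\Omega$ has the uniform law $U$ on $S_m$, and the three are independent. Let $\varphi$ be the standard normal density. A sample from the density $q\varphi$ therefore has a configuration with $U$-density

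$$p(\omega)=E\prod_{j=1}^m q(M+R\omega_j).\tag{2.1}$$

Following the Kolmogorov–Smirnov construction of Bickel, Ritov and Stoker (1998), define the score process

$$\hat Z_K(w,c)=\frac1{\sqrt K}\sum_{k=1}^K1(W_k\le w)\big[1(\Omega_k\le c)-U\{\omega\le c\}\big],\tag{2.2}$$

with inequalities taken coordinatewise. We reject when $\sup|\hat Z_K|$ exceeds its $1-\alpha$ null quantile given the covariates. This quantile can be simulated by drawing the $\Omega_k$ from $U$, so the test has level $\alpha$ for every $K$. The quantile is $O_p(1)$, because it depends only on the covariates and the summands form a bounded Donsker class.

For the minimax statements of Section 6 we use a common error law.

**[A2]** $Y_{kj}=\nu_k+\sigma_k\varepsilon_{kj}$, where $\nu_k$ and $\sigma_k>0$ are arbitrary constants and the $\varepsilon_{kj}$ are i.i.d. with density $f$.

Under [A2], size and power are understood in the worst case over $(\nu_k,\sigma_k)$. The affine group is amenable, so by the Hunt–Stein theorem every test is matched in this sense by an invariant one (Lehmann and Romano, 2005, Section 8.5).

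**Remark.** Exact replication is not needed for the level. Suppose the responses in a cell are drawn from a box on which $\nu$ and $\sigma$ oscillate by at most $\eta$, with $\sigma$ bounded away from zero. Their law is a normal mixture. It is within Hellinger distance $O(\eta^2)$ of the normal law with averaged parameters, since the linear Taylor term averages to zero. If $W_k$ denotes the center of the box, the level changes by $O(\sqrt K\eta^2)$.

## 3. Some Heuristics

When $m=3$, the sphere $S_3$ is the circle

$$\omega_j=\sqrt{2/3}\,\cos(\vartheta+2\pi j/3),\tag{3.1}$$

and on it $\sum\omega_j^4=1/2$. For $\kappa>0$, let $s_\kappa$ be the function with Fourier transform

$$\exp(-t^2/2-\kappa t^4/24).\tag{3.2}$$

Under the signed measure $s_\kappa^{\otimes3}$, the residual vector has Fourier transform $\exp(-|\xi|^2/2-\kappa|\xi|^4/48)$ on the plane $\sum\xi_j=0$. This is rotation invariant, so the configuration is exactly uniform.

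The only defect of $s_\kappa$ as a counterexample is that it takes negative values. Any proof that three observations suffice must therefore use positivity. We use it by conditioning on $X_1$. The statistic $(X_2-X_1)/(X_3-X_1)$ then becomes a ratio of i.i.d. variables, so its Mellin transform is an average of squared moduli. There is no cancellation in this average, and its exponential decay forces the density to be an entire function.

## 4. Consistency with Three Observations

**Theorem 4.1.** *Let $X_1,X_2,X_3$ be i.i.d. with distribution function $F$. If*

$$\frac{X_1+X_2-2X_3}{\sqrt3\,(X_1-X_2)}$$

*is almost surely defined and has the standard Cauchy law, then $F$ is normal. Consequently, for every $m\ge3$, the configuration of $m$ i.i.d. observations has law $U$ if and only if their law is normal and nondegenerate.*

The hypothesis says that the line spanned by the configuration of $(X_1,X_2,X_3)$ is uniformly distributed. It is preserved by affine changes, including $X\mapsto-X$. It is assumed in the next four lemmas, in which constants $C$ may depend on $F$.

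**Lemma 4.2.** *$F$ has a density $f$ that extends to an entire function. For $|\vartheta|<\pi/6$,*

$$\int_{\mathbf R}\int_{\mathbf R}f(x)\,|f(x+re^{i\vartheta})|^2\,|r|\,dr\,dx=\frac{\sqrt3}{2\pi(2\cos2\vartheta-1)}.\tag{4.1}$$

In particular $0<F<1$ on $\mathbf R$, and $F$ also extends to an entire function.

**Lemma 4.3.** *For all $z\in\mathbf C$ and $0<\eta\le1$,*

$$|f(z)|^2\,F\big(\operatorname{Re}z-\sqrt3\,|\operatorname{Im}z|-3\eta\big)\le C(1+|z|)\eta^{-3}.$$

**Lemma 4.4.** *As $x\to\infty$, both $\log F(-x)$ and $\log(1-F(x))$ are $o(x^3)$. As $|z|\to\infty$, $\log^+|f(z)|=o(|z|^3)$.*

The integrand in (4.1) contains the product of $f$ over the vertices of a triangle. At the critical angle $\pi/6$ the triangle is equilateral, which suggests the last step. Let $\zeta=e^{2\pi i/3}$.

**Lemma 4.5.** *The function $f(z)f(\zeta z)f(\bar\zeta z)$ is a polynomial.*

**Proof of Theorem 4.1.** The polynomial in Lemma 4.5 is not identically zero, so $f$ has finitely many zeros. Hadamard's factorization theorem and Lemma 4.4 give $f=qe^{P}$, with real polynomials $q$ and $P$ and $\deg P\le2$. Integrability forces $P$ to be a strictly concave quadratic. After an affine change, $f=q\varphi$, where $q\ge0$ has even degree $D$ and leading coefficient $q_D$.

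By (2.1) and (3.1), $p$ is a trigonometric polynomial in $\vartheta$. Its coefficient of $e^{3Di\vartheta}$ is

$$q_D^3\,6^{-3D/2}\,ER^{3D}\ne0.$$

The hypothesis says that $p(\vartheta)+p(\vartheta+\pi)=2$, so the coefficients at all nonzero even frequencies vanish. Hence $D=0$.

For the last assertion, the ratio in the theorem is a function of the configuration of any $m\ge3$ observations, and it is standard Cauchy under $U$. □

**Corollary 4.6.** *Under [A1] with $m\ge3$, the test based on (2.2) is consistent against every fixed law that violates $H$.*

**Proof.** Suppose every summand in (2.2) has mean zero. Then $\Omega_k$ has law $U$ and is independent of $W_k$, so $H$ holds by Theorem 4.1. Otherwise $\sup|\hat Z_K|\to\infty$ by the law of large numbers, while the critical value is $O_p(1)$. □

## 5. Directions and Contiguous Alternatives

Let $H_k$ be the monic Hermite polynomials for $\varphi$. The departures from normality that are not changes of location or scale form the closed span $\mathcal H$ of $H_3,H_4,\dots$ in $L_2(\varphi)$. A path of error laws with score $h$ induces a path of configuration laws with score

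$$A_mh(\omega)=\sum_{j=1}^mE\,h(M+R\omega_j).$$

This is the usual conditional expectation formula for the score of a statistic; see Bickel, Klaassen, Ritov and Wellner (1993, Appendix A.5).

**Theorem 5.1.** *The null space of $A_m$ in $\mathcal H$ is*

*(i) infinite-dimensional if $m=3$;*

*(ii) the line spanned by $2H_5+5H_3$ if $m=4$;*

*(iii) $\{0\}$ if $m\ge5$.*

**Proof.** For $h\in L_2(\varphi)$ put $h_1(y)=Eh(M+y)$ and $g(u)=Eh_1(Ru)$. The function $h_1$ is entire, and the Cauchy–Schwarz inequality gives

$$|h_1(y)|\le C\exp\Big\{\frac{(\operatorname{Re}y)^2}{2(2-1/m)}+\frac m2(\operatorname{Im}y)^2\Big\}.$$

Hence $g$ is holomorphic near $[-1,1]$, and $g^{(k)}(0)=h_1^{(k)}(0)ER^k$. Gaussian convolution is injective, so $h\mapsto g$ is injective. It is also a degree-preserving bijection on polynomials.

For $h\in\mathcal H$, the function $A_mh$ has mean zero. Thus $A_mh=0$ exactly when $\sum g(\omega_j)$ is constant on $S_m$. Equivalently, the vector $(g'(\omega_j))_j$ lies in the span of $\mathbf 1$ and $\omega$. That is,

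$$\text{the points }(\omega_j,g'(\omega_j)),\ 1\le j\le m,\text{ are collinear for every }\omega\in S_m.\tag{5.1}$$

If $m\ge5$, any three sufficiently small numbers occur as $\omega_1,\omega_2,\omega_3$. Then (5.1) makes $g'$ affine. So $h$ is quadratic, and $h=0$.

If $m=4$, the $\omega_j$ are the roots of $u^4-u^2/2=au+b$. Take an open rectangle of values $(a,b)$ on which the roots are real and distinct. Write (5.1) as

$$g'(\omega_j)=\lambda(a,b)\,\omega_j+\mu(a,b).$$

Implicit differentiation gives $\partial_a\omega_j=\omega_j\partial_b\omega_j$. Applying $\partial_a-\omega_j\partial_b$ to the last display, we obtain

$$\mu_a+(\lambda_a-\mu_b)\omega_j-\lambda_b\omega_j^2=0,\qquad 1\le j\le4.$$

A quadratic with four roots vanishes, so $\mu_a=\lambda_b=0$ and $\lambda_a=\mu_b$. The common value of the last two is then a constant $c$. It follows that $g'(u)-c(u^4-u^2/2)$ is affine on an interval, and hence everywhere. Conversely, every such $g$ satisfies (5.1). The null space in $\mathcal H$ is therefore a line.

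For $h=2H_5+5H_3$ we have $h_1(y)=2y^5-10y^3$ plus a linear term. Since $ER^5=6ER^3$, we get $g'(u)=60\,ER^3\,(u^4-u^2/2)$ plus a constant. This identifies the line.

If $m=3$, let $T_k$ be the Chebyshev polynomial and take $g(u)=T_k(u\sqrt{3/2})$. By (3.1), $\sum g(\omega_j)=0$ whenever $3\nmid k$. Projecting the corresponding $h$ on $\mathcal H$ gives a null vector of each such degree $k\ge4$. □

The dimension count in (ii) is an instance of the classical bound of three on the rank of a planar four-web; see Blaschke and Bol (1938).

Now assume [A1], and take a path of laws of $(W,Y)$ through a null law. Suppose it leaves the law of $W$ fixed and is differentiable in quadratic mean, with score $h(W,\varepsilon)$ where $\varepsilon=(Y-\nu(W))/\sigma(W)$. Let $h^*(w,\cdot)$ be the projection of $h(w,\cdot)$ on $\mathcal H$. We evaluate power at the parameter value $\tau K^{-1/2}$.

**Corollary 5.2.** *If $A_mh^*(w,\cdot)=0$ for almost every $w$, every invariant level $\alpha$ test has limiting power at most $\alpha$. Otherwise the lower limit of the power of the test based on (2.2) tends to one as $\tau\to\infty$. When $m\ge5$, the second case holds whenever $h^*\ne0$.*

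**Proof.** The law of $(W_k,\Omega_k)$ is differentiable in quadratic mean with score $B(w,\omega)=[A_mh^*(w,\cdot)](\omega)$. If $B=0$, the Hellinger distance between the null and alternative laws of the $K$ pairs tends to zero.

If $B\ne0$, then $\delta=E[1(W\le w,\Omega\le c)B]\ne0$ for some $(w,c)$. Under the alternative, $\hat Z_K(w,c)$ has mean tending to $\tau\delta$ and variance at most one. Chebyshev's inequality completes the proof. □

## 6. Separation Rates in a Sieve

By Theorem 4.1, a lost direction is detected eventually. To see how slowly, take the Hermite sieve of Gallant and Nychka (1987) in the form

$$f_\theta=\frac{\varphi}{1+|\theta|^2}\Big(1+\sum_{k=3}^N\theta_k\frac{H_k}{\sqrt{k!}}\Big)^2,\qquad|\theta|\le1.$$

This density is normal only at $\theta=0$. Fix $N\ge4$ and $0<\alpha<\beta<1$. Let $\rho_K$ be the infimum of the $\rho$ for which some level $\alpha$ test under [A2] has power at least $\beta$ at every $f_\theta$ with $\rho\le|\theta|\le1$. Tests need not be invariant.

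**Theorem 6.1.** *As $K\to\infty$, with constants depending on $m,N,\alpha,\beta$:*

*(i) if $m\ge5$, then $\rho_K\asymp K^{-1/2}$;*

*(ii) if $m=4$ and $N\ge15$, then $\rho_K\asymp K^{-1/8}$;*

*(iii) if $m=3$, then $\rho_K\to0$, but $\rho_K\ge cK^{-2/N}$.*

A vanishing score ordinarily suggests the rate $K^{-1/4}$. In case (ii), however, the path can be bent so as to cancel the second and third order terms as well. The fourth order term cannot be cancelled.

To state this precisely, let $p_\theta$ be the configuration density for $f_\theta$ and put $\Delta(\theta)=\|p_\theta-1\|_{L_2(U)}$. By a *curve* we mean a nonconstant real analytic map $\theta(t)$ with $\theta(0)=0$.

**Lemma 6.2.**

*(a) If $m=4$, then $\liminf_{t\to0}\Delta(\theta(t))/|\theta(t)|^4>0$ along every curve.*

*(b) If $m=4$ and $N\ge15$, some curve has $\theta'(0)\ne0$ and $\Delta(\theta(t))=O(t^4)$.*

*(c) If $m=3$, some curve has $\theta'(0)\ne0$ and $\Delta(\theta(t))=O(|t|^{\lfloor N/4\rfloor+1})$.*

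**Proof of Theorem 6.1.** The $\chi^2$ divergence between the alternative and null laws of the $K$ configurations is $(1+\Delta^2)^K-1$. By the Hunt–Stein reduction, power $\beta$ is therefore impossible when $K\Delta^2$ is below a small constant.

Conversely, (2.1) shows that $p_\theta$ is a polynomial of degree at most $2mN$. Let $\psi$ be the vector formed by an orthonormal basis of the mean-zero polynomials of that degree on $S_m$, and put $V=K^{-1/2}\sum_k\psi(\Omega_k)$. Then $|EV|=\sqrt K\Delta$ and $E|V-EV|^2\le C$. The test that rejects when $|V|^2>\dim\psi/\alpha$ has level $\alpha$, and it has power $\beta$ once $K\Delta^2$ exceeds a large constant.

It remains to compare $\Delta(\theta)$ with $|\theta|$. The function $\Delta$ is continuous, and by Theorem 4.1 it is positive for $\theta\ne0$. Together with Lemma 6.2(c), this proves (iii).

For $m\ge5$, Theorem 5.1 shows that the derivative of $\theta\mapsto p_\theta$ at zero is injective. Hence $\Delta(\theta)\asymp|\theta|$, which proves (i).

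For $m=4$, Lemma 6.2(b) gives the lower bound on $\rho_K$. For the upper bound we need $\Delta(\theta)\ge c|\theta|^4$. If this failed, $(0,0)$ would lie in the closure of

$$\{(\theta,s):\theta\ne0,\ \Delta(\theta)^2=s|\theta|^8\}.$$

This set is semialgebraic, since $\Delta^2$ is rational. The curve selection lemma (Bochnak, Coste and Roy, 1998, Proposition 8.1.13) provides an analytic arc that starts at $(0,0)$ and lies in the set for $t>0$. This contradicts Lemma 6.2(a). □

Outside a fixed sieve, the position for $m=3$ is worse than any power of $K$.

**Proposition 6.3.** *For small $\kappa>0$ there is a symmetric density with excess kurtosis $-\kappa+o(\kappa)$ whose configuration law for $m=3$ is within $Ce^{-1/(3\kappa)}$ of $U$ in total variation. Hence, under [A2] with $m=3$ and $\kappa=1/(4\log K)$, every level $\alpha$ test has worst-case power at most $\alpha+o(1)$ against this density.*

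## 7. Conclusion

When the mean and variance are free in each cell, triplicates identify the normal law, although exponentially many of them may be needed to detect a small departure. A fourth replicate restores all directions but one, and a fifth restores the last.

We have not determined the exact sieve rate for $m=3$. Nor have we treated the hypothesis that the standardized error is independent of the covariates with an unknown law. The proof of Theorem 4.1 uses the poles of the Cauchy density, so that problem appears to need a different argument.

## A. Appendix

Besides textbook complex analysis, we use two results on functions in a half-plane.

**Ahlfors–Heins Theorem** (Ahlfors and Heins, 1949). Let $u\le0$ be subharmonic in $\operatorname{Re}s>0$, with $u\not\equiv-\infty$, and put $a=-\sup u(s)/\operatorname{Re}s$. Then $u(s)/s\to-a$ as $s\to+\infty$ outside a set of finite logarithmic measure.

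**Poisson Majorization** (Koosis, 1988, Section III.E). Let $G$ be entire with $\log^+|G(s)|=o(|s|)$ and $\int\log^+|G(y)|(1+y^2)^{-1}dy<\infty$. Then for $\operatorname{Im}s>0$,

$$\log|G(s)|\le\frac1\pi\int_{\mathbf R}\frac{\operatorname{Im}s}{|s-y|^2}\log^+|G(y)|\,dy.$$

**Proof of Lemma 4.2.** Since $X_1\ne X_2$ almost surely, $F$ is continuous. The statistic $T=(X_2-X_1)/(X_3-X_1)$ is a function of the line spanned by the configuration. It therefore has the same density as in a normal sample, namely $\sqrt3/\{2\pi(1-\tau+\tau^2)\}$. On the event $T>0$, the variable $\log T$ has subprobability density and Fourier transform

$$\ell(v)=\frac{\sqrt3}{2\pi(2\cosh v-1)},\qquad\hat\ell(\xi)=\frac{\sinh(2\pi\xi/3)}{\sinh\pi\xi}.$$

For real $x$ put

$$\Phi_x^\pm(\xi)=\int_{\pm(y-x)>0}|y-x|^{i\xi}\,dF(y).$$

Conditioning on $X_1$ gives

$$\int\big(|\Phi_x^+(\xi)|^2+|\Phi_x^-(\xi)|^2\big)\,dF(x)=\hat\ell(\xi).$$

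Since $\hat\ell(\xi)=O(e^{-\pi|\xi|/3})$, Tonelli's theorem and Fourier inversion give, for $|\vartheta|<\pi/6$,

$$\int\frac1{2\pi}\int\big(|\Phi_x^+|^2+|\Phi_x^-|^2\big)e^{2\vartheta\xi}\,d\xi\,dF(x)=\ell(2i\vartheta)<\infty.\tag{A.1}$$

Call $x$ *good* if the inner integral is finite for all such $\vartheta$. Then $F$-almost every $x$ is good. For good $x$, the inverse Fourier transforms of $\Phi_x^\pm$ are holomorphic in $|\operatorname{Im}v|<\pi/6$. Thus $F$ has a density $f$ away from $x$, these inverse transforms equal $e^vf(x\pm e^v)$, and $f$ continues holomorphically to the two sectors

$$\{x\pm re^{i\vartheta}:r>0,\ |\vartheta|<\pi/6\}.$$

Using two good points, we see that $f$ is real analytic on all of $\mathbf R$. Its real zeros are then isolated, so Lebesgue-almost every $x$ is good. As $x\to-\infty$ through good points, the right-hand sectors increase to $\mathbf C$. By the identity theorem, $f$ is entire.

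Finally, Plancherel's theorem on the line $\operatorname{Im}v=\vartheta$ gives

$$\frac1{2\pi}\int|\Phi_x^\pm|^2e^{2\vartheta\xi}\,d\xi=\int_0^\infty|f(x\pm re^{i\vartheta})|^2\,r\,dr.$$

Substitution in (A.1) proves (4.1). □

**Proof of Lemma 4.3.** Multiply (4.1) by $2\cos2\vartheta-1$ and integrate over $|\vartheta|<\pi/6$. With $dA$ denoting area, this gives

$$\int_{\mathbf C}\int_{\mathbf R}f(x)|f(z')|^2k(z'-x)\,dx\,dA(z')\le C,\qquad k(a+ib)=\frac{(a^2-3b^2)_+}{a^2+b^2}.\tag{A.2}$$

If $a\ge\sqrt3|b|+\eta$, then

$$k(a+ib)\ge\frac34\Big(1-\frac{\sqrt3|b|}{a}\Big)\ge\frac{3\eta}{4(\eta+\sqrt3|b|)}.$$

The function $\operatorname{Re}z-\sqrt3|\operatorname{Im}z|$ is 2-Lipschitz. Hence $k(z'-x)\ge c\eta/(1+|z|)$ whenever $|z'-z|\le\eta$ and $x\le\operatorname{Re}z-\sqrt3|\operatorname{Im}z|-3\eta$. Restrict (A.2) to this set and use the mean value inequality

$$\int_{|z'-z|\le\eta}|f(z')|^2\,dA(z')\ge\pi\eta^2|f(z)|^2.\qquad\square$$

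**Proof of Lemma 4.4.** Fix $t>0$. In the sector $|\arg(z+t)|\le\pi/6$, Lemma 4.3 with $\eta=1$ gives $|f(z)|^2\le C(1+|z|)/F(-t-3)$. The sector is convex and contains 0. Integrating along segments, we find that in it

$$|1-F(z)|\le C(1+|z|)^2F(-t-3)^{-1/2}.$$

The map $s\mapsto s^{1/3}-t$ sends the right half-plane into the sector, and there $(1+|s|^{1/3})^2\le4|1+s|$. Put $B_t=4C(1+t)^2F(-t-3)^{-1/2}$. Then

$$u(s)=\log|1-F(s^{1/3}-t)|-\log|1+s|-\log B_t$$

is subharmonic and nonpositive.

Apply the Ahlfors–Heins theorem. For any $\delta>0$, the complement of the exceptional set meets $[s,(1+\delta)s]$ for all large $s$. Since $1-F$ is monotone, the exceptional set can be dropped. Thus the finite limit

$$a_+=-\lim_{x\to\infty}x^{-3}\log(1-F(x))\ge0$$

exists, and it is the constant $a$ of that theorem for every $t$. By reflection, $a_-=-\lim x^{-3}\log F(-x)$ also exists and is finite.

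By the definition of $a$, we have $u(t^3)\le-a_+t^3$. This reads

$$a_+t^3\le-\tfrac12\log F(-t-3)+O(\log t),\qquad t\to\infty.$$

Hence $a_+\le a_-/2$. By reflection $a_-\le a_+/2$, so both vanish. The last assertion follows from $|f(z)|^2\le C(1+|z|)/F(-2|z|-3)$. □

**Proof of Lemma 4.5.** The product is unchanged by $z\mapsto\zeta z$, so it equals $G(z^3)$ for an entire function $G$. By Lemma 4.4, $\log^+|G(s)|=o(|s|)$. For real $x$,

$$G(x^3)=f(x)|f(\zeta x)|^2.$$

Let $r\in\{1,2,4,\dots\}$, $x\in[-2r,-r]$ and $\eta=r^{-6}$. At $z=\zeta x$ we have $\operatorname{Re}z-\sqrt3|\operatorname{Im}z|=x$. Write $L=\log F$. Lemma 4.3 gives

$$G(x^3)\le Cr\eta^{-3}\frac{f(x)}{F(x-3\eta)}=Cr^{25}\,\eta L'(x)\,e^{L(x)-L(x-3\eta)}\le C|x|^{27}e^{J(x)},$$

where

$$J(x)=\eta L'(x)+L(x)-L(x-3\eta)\ge0.$$

Since $L$ is negative and increasing, Lemma 4.4 yields

$$\int_{-2r}^{-r}J(x)\,x^2\,dx\le16r^2\eta\,|L(-2r-3)|\le C/r.$$

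These bounds are summable over $r$. Positive $x$ are handled by reflection. After the substitution $y=x^3$, we obtain

$$\log^+|G(y)|\le C+9\log|y+i|+J_1(y),\qquad y\in\mathbf R,$$

where $J_1\ge0$ is integrable.

The Poisson integral of $\log|y+i|$ is $\log|s+i|$, and that of $J_1$ is at most $\|J_1\|_1/(\pi\operatorname{Im}s)$. Poisson majorization therefore gives $|G(s)|\le C(1+|s|)^9$ for $\operatorname{Im}s\ge1$. The same bound holds for $\operatorname{Im}s\le-1$, because $G$ is real on $\mathbf R$. The Phragmén–Lindelöf principle, applied to $G(s)/(s+2i)^9$, extends it to the strip between. Hence $G$ is a polynomial. □

**Proof of Lemma 6.2.** We work with formal power series in $t$, and write $\operatorname{ord}$ for the order of vanishing.

*Step 1: Formal densities.* A *formal density* is $f=q\varphi$, where $q=1+\sum_{j\ge1}t^jq_j$ and the $q_j$ are real polynomials with $\int q_j\varphi=0$. Since $\int e^{zx}H_k\varphi\,dx=z^ke^{z^2/2}$, the relation

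$$\int e^{zx}f(x)\,dx=\exp\{z^2/2+g(z)\}$$

matches formal densities bijectively with series $g=\sum_{j\ge1}t^jg_j$ of real polynomials without constant term.

Formula (2.1) defines a formal series $p$. For a curve in the sieve, it is the Taylor series of $p_{\theta(t)}$. An affine change $x\mapsto\mu+\sigma x$, with $\mu$ and $\sigma-1$ of positive order, replaces $g$ by

$$g(\sigma z)+\mu z+(\sigma^2-1)z^2/2.\tag{A.3}$$

It leaves $p$ unchanged. To check this to any order, truncate the series and use the invariance of $\Omega$, which applies to signed measures as well.

Put $\gamma(z)=g(iz)$, $v=\sqrt2\,\omega$, and $\Lambda[u]=\int_0^\infty u(x)e^{-x}x^{-1}dx$, so that $\Lambda[x^s]=\Gamma(s)$. Define, coefficient by coefficient,

$$\Psi(\omega)=\Lambda\Big[\exp\Big\{\sum_{j=1}^m\gamma(\sqrt x\,v_j)\Big\}-1\Big].$$

We claim that, for $k\ge1$, the coefficient $p_k$ of $t^k$ in $p$ vanishes if and only if the coefficient $\Psi_k$ is constant on $S_m$.

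The coefficient of $t^k$ in the density of the residual vector is a Schwartz function on $\mathbf 1^\perp$ with integral zero. Its angular marginal is $p_k$. If $\Phi_k$ is its Fourier transform, then $\Psi_k(\omega)=2\int_0^\infty\Phi_k(r\omega)\,dr/r$. Let $Y$ be a spherical harmonic of positive degree. The Fourier transform of the principal value distribution $Y(\xi/|\xi|)|\xi|^{1-m}$ is a nonzero multiple of $Y(x/|x|)$ (Stein, 1970, Chapter III, Theorem 5). So $\int Y\Psi_k\,dU$ is a nonzero multiple of $\int Yp_k\,dU$, and the claim follows.

From now on $\Psi$ is taken modulo constants. Thus $\operatorname{ord}\Psi=\operatorname{ord}(p-1)$.

*Step 2: The linear term for $m=4$.* Write $\prod_j(1-v_jz)=1-z^2-az^3-bz^4$. The pair $(a,b)$ ranges over a set with nonempty interior. The power sum $\pi_k=k^{-1}\sum_jv_j^k$ is the coefficient of $z^k$ in $-\log(1-z^2-az^3-bz^4)$. In particular,

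$$\pi_3=\pi_5=a,\qquad\pi_4=b+\tfrac12,\qquad\pi_6=\tfrac12a^2+b+\tfrac13,$$

$$\pi_7=ab+a,\qquad\pi_9=\tfrac13a^3+2ab+a.$$

Give $a$ weight 3 and $b$ weight 4. For $k\ge3$, $k\ne5$, the polynomial $\pi_k$ has weighted degree exactly $k$. The part of $\pi_{12}$ of weight 12 is $a^4/4+b^3/3$.

The linear part of $\gamma\mapsto\Psi$ is the map $\mathcal L:z^k/k\mapsto\Gamma(k/2)\pi_k$. By the degree count, it is injective on

$$\mathcal V=\operatorname{span}_{\mathbf C}\{z^k:k\ge3,\ k\ne5\}.$$

*Step 3: Three orders cancel and the fourth does not.* We seek $\gamma_\epsilon=\epsilon\gamma_1+\epsilon^2\gamma_2+\epsilon^3\gamma_3$, with real polynomials

$$\gamma_1=z^5/5-z^3/2,\qquad\gamma_2\in\operatorname{span}(z^4,z^6),\qquad\gamma_3\in\operatorname{span}(z^3,z^7,z^9).$$

Put $\Sigma_l=\sum_j\gamma_l(\sqrt x\,v_j)$. Then $\Sigma_1=a\,x^{3/2}(x-\frac32)$, so $\Lambda[\Sigma_1]=0$.

The coefficient of $\epsilon^2$ in $\Psi$ is $\Lambda[\Sigma_2+\Sigma_1^2/2]$. Since $\mathcal L$ maps $\operatorname{span}(z^4,z^6)$ onto $\operatorname{span}(a^2,b)$, a unique $\gamma_2$ makes it vanish.

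The coefficient of $\epsilon^3$ is $\Lambda[\Sigma_3+\Sigma_1\Sigma_2+\Sigma_1^3/6]$. It lies in $\operatorname{span}(a,ab,a^3)$, which is the image of $\operatorname{span}(z^3,z^7,z^9)$. So a unique $\gamma_3$ makes it vanish.

The coefficient of $\epsilon^4$ is then

$$Q=\Lambda\big[\Sigma_1\Sigma_3+\Sigma_2^2/2+\Sigma_1^2\Sigma_2/2+\Sigma_1^4/24\big].$$

It has weighted degree at most 12 and no term in $b^3$. To compute its coefficient of $a^4$, let $B_2x^3$ be the coefficient of $a^2$ in $\Sigma_2$, and let $B_3x^{9/2}$ be that of $a^3$ in $\Sigma_3$. Write $e_l(s)=\Lambda[x^s(x-\frac32)^l]/\Gamma(s)$. The moments of the gamma law give

$$e_2(3)=\tfrac{21}4,\qquad e_1(\tfrac92)=3,\qquad e_3(\tfrac92)=\tfrac{153}2,$$

$$e_1(6)=\tfrac92,\qquad e_2(6)=\tfrac{105}4,\qquad e_4(6)=\tfrac{23985}{16}.$$

The two cancellations require

$$B_2=-\tfrac12e_2(3)=-\tfrac{21}8,\qquad B_3=-B_2e_1(\tfrac92)-\tfrac16e_3(\tfrac92)=-\tfrac{39}8.$$

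The coefficient of $a^4$ in $Q$ is therefore $\Gamma(6)$ times

$$B_3e_1(6)+\frac{B_2^2}2+\frac{B_2e_2(6)}2+\frac{e_4(6)}{24}=\frac{-2808+441-4410+7995}{128}=\frac{609}{64}.$$

So the part of $Q$ of weight 12 is a nonzero multiple of $a^4$. An element of $\mathcal L\mathcal V$ of weighted degree 12 has leading part proportional to $a^4/4+b^3/3$. Hence

$$Q\notin\mathcal L\mathcal V.\tag{A.4}$$

*Step 4: Proof of (a).* Let $\theta(t)$ have order $j$. The leading term of $f_{\theta(t)}/\varphi-1$ is $t^j$ times a nonzero element of $\mathcal H$. By (A.3) we may remove the terms in $z$ and $z^2$ from $\gamma$, and $\gamma$ still has order $j$.

Let $\epsilon(t)$ be its coefficient of $z^5/5$. Then $\gamma=\gamma_{\epsilon(t)}+\delta$, where $\delta$ is a series with coefficients in $\mathcal V$. By Step 3,

$$\Psi=\mathcal L\delta+\epsilon^4Q+\text{terms of order greater than }\min(\operatorname{ord}\delta,\,4\operatorname{ord}\epsilon).$$

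By (A.4) and the injectivity of $\mathcal L$, the leading terms cannot cancel. Thus

$$\operatorname{ord}\Psi=\min(\operatorname{ord}\delta,\,4\operatorname{ord}\epsilon)\le4\min(\operatorname{ord}\delta,\operatorname{ord}\epsilon)\le4j.$$

*Step 5: Proof of (b) and (c).* For (b), define $g$ by $g(iz)=\gamma_{it}(z)$. It is real, because $\gamma_1,\gamma_3$ are odd and $\gamma_2$ is even. Put $D=5$ and $n=3$. For (c), take $g=tz^4$, $D=4$ and $n=\lfloor N/4\rfloor$. Here $\Psi$ is constant, because $\sum\omega_j^4$ is constant on $S_3$. In both cases $p=1+O(t^{n+1})$ and $\deg g_j\le Dj$.

The formal square root $\sqrt q=1+\sum t^ju_j$ then satisfies $\deg u_j\le Dj$. An affine change with $\mu=\mu_jt^j$ and $\sigma=1+\sigma_jt^j$ adds $(\mu_jH_1+\sigma_jH_2)/2$ to $u_j$ and leaves the earlier coefficients unchanged. By (A.3) it preserves the degree bounds. We may therefore remove the $H_1$ and $H_2$ components of $u_1,\dots,u_n$ in turn.

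Truncate $\sqrt q$ after $t^n$ and divide by its $H_0$ component. Since $Dn\le N$, this defines a curve in the sieve whose density agrees with $q\varphi$ through order $n$. Hence $\Delta(\theta(t))=O(|t|^{n+1})$. Finally $\theta'(0)\ne0$, because $u_1$ has degree $D$. □

**Proof of Proposition 6.3.** In the inversion formula for (3.2), shift the line of integration by $-iy$. This gives

$$s_\kappa(x)=\frac{e^{y^2/2-\kappa y^4/24-xy}}{2\pi}\int\exp\Big\{it\Big(y-\frac{\kappa y^3}6-x\Big)-\Big(\frac12-\frac{\kappa y^2}4\Big)t^2+\frac{i\kappa yt^3}6-\frac{\kappa t^4}{24}\Big\}dt.$$

If $|x|\le x_0=\frac56\kappa^{-1/2}$, choose $|y|\le\kappa^{-1/2}$ so that the term linear in $t$ vanishes. The coefficient of $-t^2$ lies in $[\frac14,\frac12]$, and the cubic and quartic coefficients tend uniformly to zero with $\kappa$. So $s_\kappa>0$ on $[-x_0,x_0]$ for small $\kappa$.

Taking instead $y=\pm\kappa^{-1/2}$ gives

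$$|s_\kappa(x)|\le C\exp\{1/(2\kappa)-|x|/\sqrt\kappa\}.$$

Hence $\int_{|x|>x_0}|s_\kappa|\le Ce^{-1/(3\kappa)}$.

Restrict $s_\kappa$ to $[-x_0,x_0]$ and normalize. The result is a symmetric density within $Ce^{-1/(3\kappa)}$ of $s_\kappa$ in $L_1$. By the tail bound, its first four moments differ from those of $s_\kappa$ by $o(\kappa)$. The configuration is exactly uniform under $s_\kappa^{\otimes3}$, by Section 3, and this proves the first assertion. The second follows from the Hunt–Stein reduction, since $Ke^{-1/(3\kappa)}=K^{-1/3}$. □
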